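# A second-moment proof for the smooth simultaneous confidence band of the error distribution in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of a corrected form of the theorem of Gu, Wang and Yang (2021) on a smooth simultaneous confidence band (SCB) for the regression error distribution. The errors have finite variance and a Lipschitz density. The design density is continuous and bounded away from zero and infinity on an interval, the regression function $m$ has a bounded continuous second derivative, and the admissible bandwidths include the original ones. The uniform expansion of the estimator follows from one second-moment inequality, and consistency of the critical value follows from a Brownian coupling. A correction is unavoidable: with the published local linear fit and bandwidths, and a positive error density, the SCB attains its nominal level if and only if $\mathrm E\,m''(X)=0$. This condition is not needed if the residuals are centered or the fit is local quadratic.

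**Keywords:** Confidence band; Coupling; Error distribution; Local polynomial; Residuals

## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$ from the regression model
$$Y_i=m(X_i)+Z_i. \tag{1}$$
The error $Z$ is independent of $X$ and has mean zero, variance $\sigma^2$, density $f$ and distribution function $F$. Write $F_n$ and $\bar Z$ for the empirical distribution function (EDF) and the mean of the unobserved errors.

Residual-based estimators of $F$ were studied by Akritas and Van Keilegom (2001), Müller et al. (2004a, 2007) and Neumeyer (2009). Gu et al. (2021) built a smooth SCB around a kernel distribution estimator (KDE), computed in two steps with kernels $W,K$ and bandwidths $\lambda,h$.

**Step 1:** For $p=1$ (local linear) or $p=2$ (local quadratic), let $\hat m(x)$ be the coefficient $\theta_0$ of a minimizer of
$$\sum_{j=1}^n\Big\{Y_j-\sum_{k=0}^p\theta_k(X_j-x)^k\Big\}^2W\Big(\frac{X_j-x}{\lambda}\Big).$$

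**Step 2:** Form the residuals $\hat Z_j=Y_j-\hat m(X_j)$, their EDF $\hat F_n$, and the KDE
$$\hat F(z)=n^{-1}\sum_{j=1}^n\bar K\Big(\frac{z-\hat Z_j}{h}\Big),\qquad \bar K(x)=\int_{-\infty}^xK(u)\,du. \tag{2}$$

The main result of Gu et al. (2021), their Theorem 3, takes $p=1$ and $\lambda$ of exact order $n^{-1/4}$. It asserts that $\hat F\pm\hat d/\sqrt n$ has asymptotic coverage $1-\alpha$, where $\hat d$ is an estimated Gaussian quantile. The difficult step is the expansion
$$\|\hat F-F_n-\bar Zf\|_\infty=o_p(n^{-1/2}), \tag{3}$$
which they quote from Müller et al. (2004a). Its proof there uses truncation, uniform rates for $\hat m$, a third-order Taylor expansion and exponential inequalities for degenerate $U$-statistics. The other established route to such expansions, following Akritas and Van Keilegom (2001), places $\hat m-m$ in a class of smooth functions and bounds a bracketing entropy.

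Our aim is to derive the SCB, including the expansion, without these tools. The remainder is regarded as an element of a Sobolev space, whose norm dominates the supremum norm and whose second moment can be bounded by expanding a square. The bound involves only the mean squared error of the fit. The critical value is then handled by constructing the estimated and the limiting Gaussian processes from one Brownian motion. Beyond elementary probability, the proof uses only Donsker's theorem for the ordinary EDF and two standard properties of Gaussian measures.

**The theorem is false as printed.** Müller et al. (2004a) proved (3) for $p=2$. For $p=1$, the bias of $\hat m$ has order $\lambda^2\asymp n^{-1/2}$ and survives in the limit. Under the assumptions of Section 2, we prove the published assertion when $\mathrm E\,m''(X)=0$. For $f>0$, as Gu et al. assume, we disprove it otherwise. We also prove it without the condition on $\mathrm E\,m''(X)$ after either of two changes: taking $p=2$, or centering the residuals.

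Several ingredients are known. The projection identity in Lemma A.1 is the divergence formula of Decreusefond and Halconruy (2019). It is also the "double centering" by which Chen et al. (2022) avoid entropy conditions for finite-dimensional parameters. Müller et al. (2004b) treated a single smooth function of the residuals directly. The quantile coupling is in the manner of Bickel and Freedman (1981). A bias term of the present kind, and its removal through the constraint of zero mean, appear in Kiwitt et al. (2008). The step we have not seen elsewhere is the use of the identity in a Sobolev space to obtain the residual expansion uniformly in $z$.

Section 2 states the results on validity, and Section 3 describes the failure caused by the bias. Section 4 concludes. The remaining proofs are in the Appendix.

## 2. Validity of the smooth SCB

With a third kernel $L$ and bandwidth $H$, let $\hat f(z)=(nH)^{-1}\sum_jL\{(\hat Z_j-z)/H\}$. Throughout, $p\in\{1,2\}$ and $\alpha\in(0,1)$ are fixed, and the bandwidths are nonrandom. We make the following assumptions.

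- (A1) *$\mathrm EZ=0$, $\sigma^2<\infty$, and $f$ is Lipschitz on $\mathbb R$ with constant $\ell$.*
- (A2) *$X$ takes values in a bounded interval $(a,b)$, on which its density $g$ is continuous, bounded and bounded away from zero.*
- (A3) *$m$ has a bounded continuous second derivative on $(a,b)$.*
- (A4) *$W$, $K$ and $L$ are symmetric densities that are Lipschitz on $\mathbb R$ and vanish outside $[-1,1]$.*
- (A5) *$\sqrt n\lambda^2\to c\in[0,\infty)$, $nh^4\to0$ and $n\lambda h^2\to\infty$.*
- (A6) *$H\to0$ and $h/H\to0$.*

**Remark 1.** Assumptions (A1) and (A4)–(A6) are weaker than their counterparts in Gu et al. (2021). Those require $f>0$, a moment of order above four, smoother kernels, $c>0$, $h\asymp n^{-1/4}/\log n$ and $H\asymp n^{-\gamma}$ with $0<\gamma<3/16$. Gu et al. state (A2) and (A3) without mentioning upper bounds on $g$ and $|m''|$. We read these bounds as part of their setting, since the result of Müller et al. (2004a) on which they rely assumes continuity on the closed interval. Unbounded $g$ or $m''$ is not treated here.

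Let $\bar R=n^{-1}\sum_j\hat Z_j$, and let $\hat F^\circ(z)=\hat F(z+\bar R)$ be the KDE of the centered residuals. Define
$$\kappa=\tfrac12\,c\,\mu_p\,\mathrm E\,m''(X),\qquad \mu_1=\int u^2W(u)\,du,\qquad \mu_2=0. \tag{4}$$
The first lemma contains (3) as the case $\kappa=0$.

**Lemma 1.** *Under Assumptions (A1)–(A5),*
$$\|\hat F-F_n-(\bar Z-\bar R)f\|_\infty=o_p(n^{-1/2})\qquad\text{and}\qquad \sqrt n\,\bar R\to_p-\kappa .$$

Next put
$$\eta(z)=I(Z\le z)-F(z)+f(z)Z,\qquad \hat\eta_j(z)=I(\hat Z_j\le z)-\hat F_n(z)+\hat f(z)\hat Z_j,$$
$$\Sigma(z,z')=\mathrm E\,\eta(z)\eta(z'),\qquad \hat\Sigma_n(z,z')=n^{-1}\sum_{j=1}^n\hat\eta_j(z)\hat\eta_j(z').$$
Let $G$ and, given the data, $\hat G$ be centered right-continuous Gaussian processes with covariances $\Sigma$ and $\hat\Sigma_n$. Let $d$ be the $(1-\alpha)$-quantile of $\|G\|_\infty$, and $\hat d$ the conditional $(1-\alpha)$-quantile of $\|\hat G\|_\infty$. These are the critical values of Gu et al. (2021).

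**Lemma 2.** *Under Assumption (A1), $\Psi(t)=\mathbb P(\|G\|_\infty\le t)$ is continuous and strictly increasing on $[0,\infty)$, with $\Psi(0)=0$. In particular, $d>0$ and $\Psi(d)=1-\alpha$.*

**Theorem 1.** *Under Assumptions (A1)–(A5),*
$$\sqrt n\,\|\hat F-F\|_\infty\to_d\|G+\kappa f\|_\infty\qquad\text{and}\qquad\sqrt n\,\|\hat F^\circ-F\|_\infty\to_d\|G\|_\infty .$$

**Theorem 2.** *Under Assumptions (A1)–(A6), $\hat d\to_pd$ and $\sup_{z,z'}|\hat\Sigma_n(z,z')-\Sigma(z,z')|\to_p0$.*

**Remark 2.** Gu et al. (2021) infer the first conclusion from the second. That inference needs a further argument. For example, the covariances of $n$ independent $N(0,1/\log n)$ variables tend to zero uniformly, while their maximum tends to $\sqrt2$. The coupling in Appendix A.4 gives both conclusions directly.

The main result now follows.

**Theorem 3.** *Suppose that Assumptions (A1)–(A6) hold.*

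*(i) If $\kappa=0$, that is, if $\mathrm E\,m''(X)=0$ or $p=2$ or $c=0$, then the band*
$$\big[\hat F(z)\pm\hat d/\sqrt n\big]\cap[0,1],\qquad z\in\mathbb R, \tag{5}$$
*contains $F(z)$ for all $z$ with probability tending to $1-\alpha$.*

*(ii) For every value of $\kappa$, the same holds with $\hat F^\circ$ in place of $\hat F$ and with $\hat d$ unchanged.*

**Proof.** The band (5) covers $F$ exactly when $\sqrt n\|\hat F-F\|_\infty-\hat d\le0$. If $\kappa=0$, Theorems 1 and 2 show that the left side converges in distribution to $\|G\|_\infty-d$. By Lemma 2, the coverage tends to $\Psi(d)=1-\alpha$. The same argument applies to $\hat F^\circ$ for every $\kappa$. □

## 3. Coverage under local linear bias

The condition in Theorem 3(i) cannot be dropped.

**Proposition 1.** *Under Assumptions (A1)–(A6), if $f>0$ everywhere and $\kappa\ne0$, the coverage of (5) tends to*
$$\mathbb P(\|G+\kappa f\|_\infty\le d)<1-\alpha .$$

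For example, take $X\sim U(0,1)$, $Z\sim N(0,1)$, $m(x)=Ax^2$ with $A>0$, $p=1$ and $\lambda=n^{-1/4}$. Choose the kernels and the other bandwidths to satisfy the assumptions of Gu et al. (2021). All their hypotheses then hold, and $\kappa=A\mu_1$. The limiting coverage is at most
$$\mathbb P\big(\|G\|_\infty\ge A\mu_1/\sqrt{2\pi}-d\big),$$
which is arbitrarily small for large $A$.

The simulations of Gu et al. (2021) use a uniform design and $m(x)=\sin\{2\pi(x-0.5)\}$. There $\mathrm E\,m''(X)=m'(1)-m'(0)=0$, so this drift is absent.

## 4. Concluding remarks

The central estimate, Lemma A.2, is a finite-sample bound for any linear smoother whose diagonal weights are at most $1/2$ in absolute value. The particular regression estimator enters only through Lemma A.3. In practice, Theorem 3(ii) suggests subtracting the mean residual before computing the KDE.

The argument relies on the smoothing in (2). It does not cover the nonsmooth band that Gu et al. (2021) mention in their Remark 2.

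## Appendix

Below, $C$ denotes a constant that does not depend on $n$ and may change between occurrences. The space $C_0(\mathbb R)$ consists of the continuous functions vanishing at infinity, with the supremum norm.

### A.1. Preliminaries

Since $f(z+t)\ge f(z)-\ell|t|$, both $F(z)$ and $1-F(z)$ are at least $f(z)^2/(2\ell)$. Chebyshev's inequality gives
$$f(z)^2\le2\ell\min(1,\sigma^2/z^2). \tag{A.1}$$
Thus $f\in C_0(\mathbb R)$ and $zf(z)$ is bounded.

Let $\Delta_n=O_p(n^{-1/2})$ be the supremum distance between the EDF of $X_1,\dots,X_n$ and the distribution function of $X$. By (A5), $\sqrt n\lambda=n\lambda h^2/(nh^4)^{1/2}\to\infty$. Hence every subsequence has a further subsequence along which $\Delta_n/\lambda\to0$ almost surely. The errors are independent of the design, and the asserted limits do not depend on its realization. By conditioning and dominated convergence, we may therefore **treat the $X_i$ as fixed points of $(a,b)$ with $\Delta_n=o(\lambda)$.**

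The fit is linear, $\hat m(X_i)=\sum_jw_{ij}Y_j$. With the biases $\beta_i=\sum_jw_{ij}m(X_j)-m(X_i)$, we have
$$\hat Z_i=Z_i-\delta_i,\qquad \delta_i=\beta_i+\sum_jw_{ij}Z_j. \tag{A.2}$$
Put $\bar\delta=n^{-1}\sum_i\delta_i=\bar Z-\bar R$ and
$$r^2=n^{-1}\sum_i\mathrm E\delta_i^2=n^{-1}\Big(\sum_i\beta_i^2+\sigma^2\sum_{i,j}w_{ij}^2\Big),\qquad \omega=\max_i|w_{ii}| .$$
Let $\mathrm E_i$ denote integration over $Z_i$ alone, and let $D_i\xi=\xi-\mathrm E_i\xi$. The next two lemmas hold for arbitrary constants $\beta_i$ and $w_{ij}$ in (A.2).

**Lemma A.1.** *Assume (A1). If $\Phi$ is a 1-Lipschitz map from $\mathbb R$ into a separable Hilbert space $\mathcal H$, then*
$$\mathrm E\Big\|\sum_iD_i\{\Phi(\hat Z_i)-\Phi(Z_i)\}\Big\|_{\mathcal H}^2\le2nr^2 .$$

**Proof.** Call the summands $\xi_i$, and use the norm and inner product of $L^2(\mathbb P;\mathcal H)$. On this space the $D_i$ are commuting orthogonal projections, and $D_i\xi_i=\xi_i$. Hence
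$$\Big\|\sum_i\xi_i\Big\|^2=\sum_{i,j}\langle D_i\xi_i,D_j\xi_j\rangle=\sum_{i,j}\langle D_j\xi_i,D_i\xi_j\rangle\le\sum_{i,j}\|D_j\xi_i\|^2 .$$
A term with $j=i$ is at most $\mathrm E\delta_i^2$. For $j\ne i$, neither $Z_i$ nor $\hat Z_i+w_{ij}Z_j$ depends on $Z_j$, so
$$D_j\xi_i=D_iD_j\{\Phi(\hat Z_i)-\Phi(\hat Z_i+w_{ij}Z_j)\}.$$
Such a term is therefore at most $\sigma^2w_{ij}^2$. Each of the two groups of terms sums to at most $nr^2$. □

Let $\tilde F$ be the KDE (2) computed from the true errors.

**Lemma A.2.** *Under Assumptions (A1) and (A4), if $\omega\le1/2$, then*
$$\mathrm E\|\hat F-\tilde F-\bar\delta f\|_\infty\le C\Big(\frac{r}{h\sqrt n}+r^2+hr+\omega\Big),$$
*where $C$ depends only on $\ell$, $\sigma$ and $K$.*

**Proof.** With $T_i(z)=\bar K\{(z-\hat Z_i)/h\}-\bar K\{(z-Z_i)/h\}$, write
$$\hat F-\tilde F-\bar\delta f=n^{-1}\sum_iD_iT_i+n^{-1}\sum_i(\mathrm E_iT_i-\delta_if).$$

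*First sum.* Let $\mathcal H$ be the Sobolev space on $\mathbb R$ with $\|\varphi\|_{\mathcal H}^2=\int(\varphi^2+\varphi'^2)$. Then
$$\|\varphi\|_\infty^2\le\int2|\varphi\varphi'|\le\|\varphi\|^2_{\mathcal H}.$$
Define $\Phi(x)=\bar K(\cdot-x/h)-\bar K(\cdot)\in\mathcal H$. Since $\Phi(x)-\Phi(y)=\int_{x/h}^{y/h}K(\cdot-s)\,ds$, the map $\Phi$ is Lipschitz with constant $\|K\|_{\mathcal H}/h$. Moreover, $T_i(z)$ is the value of $\Phi(\hat Z_i)-\Phi(Z_i)$ at $z/h$. Lemma A.1 gives
$$\mathrm E\Big\|n^{-1}\sum_iD_iT_i\Big\|_\infty\le\frac{\sqrt2\,\|K\|_{\mathcal H}\,r}{h\sqrt n}.$$

*Second sum.* Let $\delta_i'=\mathrm E_i\delta_i=\delta_i-w_{ii}Z_i$, so that $\hat Z_i=(1-w_{ii})Z_i-\delta_i'$. From $\bar K\{(z-x)/h\}=\int I(x\le z-hu)K(u)\,du$ we get
$$\mathrm E_iT_i(z)=\int\Big\{F\Big(\frac{z-hu+\delta_i'}{1-w_{ii}}\Big)-F(z-hu)\Big\}K(u)\,du .$$
Deleting the denominator changes this by at most $C\omega$. Indeed, by (A.1), for all $y$ and $|w|\le1/2$,
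$$\Big|F\Big(\frac y{1-w}\Big)-F(y)\Big|=\Big|\int_1^{1/(1-w)}yf(sy)\,ds\Big|\le C|w| .$$
Since $f$ is Lipschitz, for $|u|\le1$ we also have
$$|F(z-hu+\delta_i')-F(z-hu)-\delta_i'f(z)|\le\ell\{(\delta_i')^2+h|\delta_i'|\}.$$
Consequently
$$\|\mathrm E_iT_i-\delta_if\|_\infty\le C\{\omega+(\delta_i')^2+h|\delta_i'|+\omega|Z_i|\}.$$
Take expectations, use $\mathrm E(\delta_i')^2\le\mathrm E\delta_i^2$, and average over $i$. □

The last lemma is the usual deterministic calculation for local polynomial weights. Let $s_j=\sum_iw_{ij}$.

**Lemma A.3.** *Under Assumptions (A1)–(A5), for a design with $\Delta_n=o(\lambda)$:*

*(i) $r^2+\omega=O\{(n\lambda)^{-1}\}$;*

*(ii) $n^{-1}\sum_j(s_j-1)^2\to0$ and $n^{-1/2}\sum_i\beta_i\to\kappa$.*

**Proof.** Extend $g$ by zero. For Lipschitz $\varphi$ vanishing outside $[-1,1]$, integration by parts gives
$$\sup_x\Big|\frac1{n\lambda}\sum_j\varphi\Big(\frac{X_j-x}\lambda\Big)-\int\varphi(u)g(x+\lambda u)\,du\Big|\le\frac{\Delta_n}\lambda\int|\varphi'|\to0. \tag{A.3}$$
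Let $u_{ij}=(X_j-X_i)/\lambda$, $v(u)=(1,u,\dots,u^p)^\top$ and $e=v(0)$. The normal equations yield
$$w_{ij}=\frac{e^\top S_i^{-1}v(u_{ij})W(u_{ij})}{n\lambda},\qquad S_i=\frac1{n\lambda}\sum_j(vv^\top W)(u_{ij}).$$

(i) For small $\lambda$, at least one of the intervals $[X_i-\lambda,X_i]$ and $[X_i,X_i+\lambda]$ lies in $(a,b)$. Both $\int_{-1}^0vv^\top W$ and $\int_0^1vv^\top W$ are positive definite. By (A2) and (A.3), the inverses $S_i^{-1}$ therefore exist and are uniformly bounded for large $n$. Using (A.3) again with $\varphi=W$, we obtain
$$|w_{ij}|\le\frac{CW(u_{ij})}{n\lambda},\qquad\sum_j|w_{ij}|\le C,\qquad\sum_i|w_{ij}|\le C. \tag{A.4}$$
Since $\sum_jw_{ij}v(u_{ij})=e$, Taylor's formula gives
$$\beta_i=\frac{\lambda^2}2\sum_jw_{ij}u_{ij}^2\,m''(x_{ij}) \tag{A.5}$$
with $x_{ij}$ between $X_i$ and $X_j$. Thus $|\beta_i|\le C\lambda^2$, while $|w_{ii}|$ and $\sum_jw_{ij}^2$ are at most $C/(n\lambda)$. As $\lambda^4=O(n^{-1})$, this proves (i).

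(ii) Put $S=\int vv^\top W$ and $q(u)=e^\top S^{-1}v(u)$. Then $\int qWv=e$, so $\int qW=1$ and, if $p=2$, $\int u^2qW=0$. If $p=1$, symmetry of $W$ gives $q\equiv1$. In both cases $\int u^2qW=\mu_p$.

Fix a compact interval $J\subset(a,b)$. By (A.3) and the continuity of $g$, we have $S_i=g(x)S+o(1)$ uniformly over $x\in J$ and $|X_i-x|\le\lambda$. Hence, uniformly over these $x,i$ and all $j$,
$$w_{ij}=\frac{W(u_{ij})}{n\lambda}\Big\{\frac{q(u_{ij})}{g(x)}+o(1)\Big\}.$$
First take $x=X_j$ and sum over $i$. Then take $x=X_i$ and substitute in (A.5). By (A.3),
$$s_j=1+o(1),\qquad \beta_i/\lambda^2=\mu_p\,m''(X_i)/2+o(1),$$
uniformly over $X_j\in J$ and $X_i\in J$, respectively.

All $s_j$ and $\beta_i/\lambda^2$ are bounded, by (A.4) and (A.5). The proportion of design points outside $J$ tends to $\mathbb P(X\notin J)$, which can be made arbitrarily small. Finally, $n^{-1}\sum_im''(X_i)\to\mathrm E\,m''(X)$ because $\Delta_n\to0$ and $m''$ is bounded and continuous. Together with $\sqrt n\lambda^2\to c$, this proves (ii). □

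### A.2. Proofs of Lemma 1 and Theorem 1

By Lemma A.3(i) and (A5), $r=o(h)$, $\omega=o(h^2)$ and $h^2=o(n^{-1/2})$. The bound in Lemma A.2 is therefore $o(n^{-1/2})$.

Donsker's theorem states that $\nu_n=\sqrt n(F_n-F)$ converges weakly, in the supremum norm, to $B\circ F$, where $B$ is a Brownian bridge. This limit has uniformly continuous paths. Since $\tilde F(z)=\int F_n(z-hu)K(u)\,du$ and $\int uK(u)\,du=0$,
$$\sqrt n\|\tilde F-F_n\|_\infty\le\sup_{|z-z'|\le h}|\nu_n(z)-\nu_n(z')|+\ell\sqrt n\,h^2=o_p(1).$$
This proves the first assertion of Lemma 1. For the second, (A.2) gives
$$-\sqrt n\,\bar R=n^{-1/2}\sum_i\beta_i+n^{-1/2}\sum_j(s_j-1)Z_j .$$
By Lemma A.3(ii), the mean of this expression tends to $\kappa$ and its variance tends to zero.

For Theorem 1, the process $\nu_n+\sqrt n\bar Zf$ is asymptotically tight because both summands are. It is a normalized sum of independent copies of $\eta$, so the multivariate central limit theorem identifies its weak limit as $G$. By Lemma 1,
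$$\sqrt n(\hat F-F+\bar Rf)\to_dG\qquad\text{and}\qquad\sqrt n(\hat F-F)\to_dG+\kappa f .$$
It remains to take norms and to note that $\bar R^2=O_p(n^{-1})$ and
$$\|\hat F^\circ-F\|_\infty=\sup_z|\hat F(z)-F(z-\bar R)|=\|\hat F-F+\bar Rf\|_\infty+O(\bar R^2).\qquad\square$$

### A.3. Proof of Lemma 2

Let $M$ be a standard Brownian motion on $[0,1]$, independent of the data, and put $B(u)=M(u)-uM(1)$. Let $Q$ be the quantile function of $F$, and set
$$\psi_z(u)=I\{u\le F(z)\}-F(z)+f(z)Q(u),\qquad 0<u<1.$$
Since $u\le F(z)$ is equivalent to $Q(u)\le z$, we have $\Sigma(z,z')=\int_0^1\psi_z\psi_{z'}$. We may therefore take
$$G(z)=\int_0^1\psi_z\,dM=B\{F(z)\}+f(z)N,\qquad N=\int_0^1Q\,dM. \tag{A.6}$$
In particular, $G$ is a centered Gaussian element of $C_0(\mathbb R)$.

We use two standard facts about a centered Gaussian element $V$ of a separable Banach space.

- (G1) The support of its law is a closed linear subspace (Bogachev, 1998, Section 3.6).
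- (G2) Its law is log-concave (Borell, 1974). In particular, $t\mapsto\log\mathbb P(\|V+x\|\le t)$ is concave for every $x$.

If $f(z)>0$, then $\eta(z)$ vanishes for at most two values of $Z$, so $G(z)$ has positive variance. Hence $\Psi(0)=0$, and by (G1) the support of $G$ contains a line through the origin. Every set $\{x:s<\|x\|_\infty<t\}$ with $0\le s<t$ thus has positive probability, so $\Psi$ is strictly increasing. By (G2), $\log\Psi$ is finite and concave, hence continuous, on $(0,\infty)$. At zero, $\Psi$ is right-continuous. □

### A.4. Proof of Theorem 2

Since $\hat F(z-h)\le\hat F_n(z)\le\hat F(z+h)$ and $nh^2\to\infty$, Theorem 1 gives
$$\varepsilon_n:=\|\hat F_n-F\|_\infty\le\|\hat F-F\|_\infty+h\|f\|_\infty=O_p(h).$$
Integration by parts, as in (A.3), and (A6) then give
$$\|\hat f-f\|_\infty\le H^{-1}\varepsilon_n\int|L'|+\ell H=o_p(1).$$
Also $n^{-1}\sum_j\hat Z_j^2\to_p\sigma^2$, by the law of large numbers and $r\to0$. By the subsequence criterion for convergence in probability, it suffices to prove both conclusions for a fixed data sequence along which
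$$\varepsilon_n\to0,\qquad\|\hat f-f\|_\infty\to0,\qquad n^{-1}\sum_j\hat Z_j^2\to\sigma^2 .$$

Let $\hat Q$ be the quantile function of $\hat F_n$, and let $\|\cdot\|_2$ be the norm of $L^2(0,1)$. The first limit gives $\hat Q\to Q$ almost everywhere, and the third says that $\|\hat Q\|_2\to\|Q\|_2$. Together these imply $\|\hat Q-Q\|_2\to0$.

Define $\hat\psi_z$ and $\hat N$ as in Appendix A.3, with $(\hat F_n,\hat f,\hat Q)$ in place of $(F,f,Q)$ and with the same $M$. Then $\hat\Sigma_n(z,z')=\int_0^1\hat\psi_z\hat\psi_{z'}$, so we may take $\hat G(z)=B\{\hat F_n(z)\}+\hat f(z)\hat N$. Comparison with (A.6) gives
$$\|\hat G-G\|_\infty\le\sup_{|s-t|\le\varepsilon_n}|B(s)-B(t)|+\|\hat f-f\|_\infty|N|+\|\hat f\|_\infty|\hat N-N| .$$
This tends to zero in probability, because $B$ is uniformly continuous and $\mathrm E(\hat N-N)^2=\|\hat Q-Q\|_2^2$. Thus $\|\hat G\|_\infty\to_d\|G\|_\infty$. Since $\Psi$ is strictly increasing, $\hat d\to d$.

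Likewise,
$$\sup_z\|\hat\psi_z-\psi_z\|_2\le\varepsilon_n^{1/2}+\sigma\|\hat f-f\|_\infty+\|\hat f\|_\infty\|\hat Q-Q\|_2\to0 .$$
As $\sup_z\|\psi_z\|_2<\infty$, the Cauchy–Schwarz inequality gives the uniform convergence of $\hat\Sigma_n$. □

### A.5. Proof of Proposition 1

We first show that the support of $G$ is all of $C_0(\mathbb R)$. Otherwise (G1) and the Hahn–Banach and Riesz theorems provide a nonzero finite signed measure $\pi$ with $\int G\,d\pi=0$ almost surely. The centered variable $\int\eta\,d\pi$ has the same variance, so it also vanishes almost surely. Since $f>0$, this means that
$$\pi[x,\infty)-\int F\,d\pi+x\int f\,d\pi=0\quad\text{for Lebesgue-almost every }x.$$
The first two terms are bounded in $x$, so $\int f\,d\pi=0$. The left-continuous function $\pi[x,\infty)$ is then constant. This forces $\pi=0$, a contradiction.

It follows that $\mathbb P(\|G+\kappa f\|_\infty\le t)$ is positive for all $t>0$, and hence continuous there by (G2). Theorems 1 and 2 now give the stated limit of the coverage.

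For the strict inequality we use the strict form of Anderson's inequality (Lewandowski et al., 1995). If $V$ is a centered Gaussian element of a separable Banach space and $x\ne0$ lies in its support, then $\mathbb P(\|V+x\|<t)<\mathbb P(\|V\|<t)$ for every $t>0$. Apply this with $V=G$, $x=\kappa f$ and $t=d$. By the continuity just shown and Lemma 2, the two sides equal the limiting coverage and $1-\alpha$, respectively. □
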